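\documentclass[10pt,fleqn]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\rha}{\rightharpoonup}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\Mto}{\stackrel{\rm M}{\longrightarrow}}
\newcommand{\qed}{\hfill $\Box$\medskip}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\title{On the stability of hemivariational inequalities:\\
an exact criterion, and smallness in the mean\\ for a nonlinear interface problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We improve in two ways Gwinner's stability theorem for hemivariational inequalities (HVIs) with a convex extended real-valued term $F$.
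First we determine exactly when its conclusion is true. For a continuous operator on a reflexive space and a locally Lipschitz superpotential, the HVI has a unique solution for every $F$, depending continuously on $F$ under Mosco convergence, if and only if the associated set-valued operator is strictly monotone, of class $(S)_+$, and coercive along each ray from the origin.
Next we turn to the three-dimensional interface problem with a heterogeneous transmission law. Here the one-sided Lipschitz and smallness conditions are needed only for the mean of the law over cells of the interface, provided that the fluctuation around the mean is bounded and satisfies a multiscale bound that depends on the size of the data. On interfaces with a flat part this bound is shown to be optimal up to a constant factor.
Both results are applied to the existence of optimal controls.
\end{abstract}

\section{Introduction}

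Existence proofs in optimal control rest on the continuous dependence of the state on the data. This paper studies that dependence for hemivariational inequalities (HVIs), which go back to Panagiotopoulos \cite{Pan} and describe nonmonotone laws, such as softening friction and adhesion, by means of Clarke's generalized gradient \cite{Clarke}.

For monotone variational inequalities the basic stability theory is due to Mosco \cite{Mosco}. Sofonea \cite{Sof} and Xiao and Sofonea \cite{XS} proved convergence results for HVIs and applied them to control problems. Gwinner \cite[Theorem 5]{Gw} admitted an arbitrary convex extended real-valued function $F$ as the parameter. He showed that Mosco convergence of such functions implies norm convergence of the solutions, and deduced the existence of optimal controls for a nonlinear interface problem on an unbounded domain. His theorem assumes a strongly monotone operator, a compact linear map inside the superpotential, a growth condition, and a common lower bound for the convex functions. It also assumes a one-sided Lipschitz condition on the superpotential with a small constant.

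Conditions of the last kind remain the usual route to uniqueness, see e.g.\ \cite{HHY}. Without the one-sided Lipschitz condition, Mig\'orski, Yao and Zeng \cite{MYZ} obtain a nonempty compact solution set, but no uniqueness. The necessary and sufficient conditions in \cite{GOST,ST} describe the sequences that converge to the solution of one given inequality. They do not describe the operators for which stability holds.

Our first result, Theorem \ref{exact}, gives such a description. The conclusion of Gwinner's theorem is equivalent to three properties of the governing operator: strict monotonicity, the condition $(S)_+$, and coercivity along each single ray. In particular his compactness, growth and minorization hypotheses can be deleted, and the operator need not be coercive in the usual sense.

By this equivalence, one can go further only by restricting $F$. We do so for the interface problem in $\R^3$, with a transmission law that is the sum of a mean law and a bounded fluctuation. Theorem \ref{mean} imposes the smallness condition on the mean law alone. It gives existence, uniqueness in the whole energy space, and Mosco stability as long as the solution of the mean problem and the amplitude of the fluctuation are smaller than a constant times $1/\sigma$. Here $\sigma$ is a weighted square sum that measures the fluctuation on all scales. The law itself may have arbitrarily steep decreasing branches, and in some cases downward jumps. Theorem \ref{sharp} shows, for interfaces with a flat part, that the order $1/\sigma$ cannot be improved.

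Section 2 fixes the setting and provides two lemmas. Section 3 proves the exact criterion. Section 4 treats smallness in the mean and its sharpness. Section 5 draws the consequences for optimal control, and Section 6 lists some open questions.

\section{Preliminaries, the interface problem, and two lemmas on monotone HVIs}

\subsection{Extended real-valued HVIs and Mosco convergence}

Throughout, $V$ is a real reflexive Banach space, $X$ is a real Banach space, $\gamma:V\to X$ is linear and continuous, $\cA:V\to V^*$ is continuous, and $J:X\to\R$ is locally Lipschitz. With Clarke's directional derivative $J^0$ and gradient $\partial J$ we put
\[
\varphi(u,v):=\lan\cA u,v-u\ran+J^0(\gamma u;\gamma v-\gamma u),\qquad
Tu:=\cA u+\gamma^*\partial J(\gamma u).
\]
By \cite[Section 2.1]{Clarke}, $T$ is locally bounded with nonempty convex weakly compact values, $\varphi$ is upper semicontinuous, and $\varphi(u,v)=\max_{\xi\in Tu}\lan\xi,v-u\ran$.

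Let $\cF(V)$ be the set of proper convex lower semicontinuous functions $V\to\R\cup\{+\infty\}$, and let $\chi_D$ be the indicator function of a set $D$ in the sense of convex analysis. For $F\in\cF(V)$ we denote by $\cS(F)$ the set of all $u\in\dom F$ with
\begin{equation}\label{hvi}
\varphi(u,v)+F(v)-F(u)\ge0\qquad\forall v\in V.
\end{equation}
A singleton is identified with its element. Inequality \eqref{hvi} says that $u$ minimizes $\varphi(u,\cdot)+F$. Since $\varphi(u,\cdot)$ is convex and continuous, the sum rule shows that $u\in\cS(F)$ if and only if there is a {\it multiplier} $\xi\in Tu$ with
\begin{equation}\label{mult}
\lan\xi,u-v\ran\le F(v)-F(u)\qquad\forall v\in V.
\end{equation}

Mosco convergence $F_n\Mto F$ in $\cF(V)$ means:
\begin{enumerate}
\item[{\bf (M1)}] $v_n\rha v$ implies $F(v)\le\liminf F_n(v_n)$;
\item[{\bf (M2)}] each $v\in V$ has a {\it recovery sequence} $v_n\to v$ with $F_n(v_n)\to F(v)$.
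\end{enumerate}
Both properties pass to subsequences.

In \cite{Gw} the operator $\cA$ is strongly monotone with constant $c_\cA$, and the one-sided Lipschitz condition and the smallness condition
\begin{gather}
J^0(y;y'-y)+J^0(y';y-y')\le c_J\|y-y'\|_X^2\qquad\forall y,y'\in X,\label{osl}\\
c_J\|\gamma\|^2<c_\cA\label{small}
\end{gather}
are imposed. With $\mu=c_\cA-c_J\|\gamma\|^2>0$ they give
\begin{equation}\label{strong}
\lan\xi-\eta,u-v\ran\ge\mu\|u-v\|^2\qquad(u,v\in V,\ \xi\in Tu,\ \eta\in Tv).
\end{equation}

We call $T$ {\it monotone on} $D\subset V$ if the left side of \eqref{strong} is nonnegative for $u,v\in D$, and {\it strictly monotone} if it is positive whenever $u\ne v$. Following Browder, see \cite[Chapter 27]{Zei}, we say that $T$ is {\it of class $(S)_+$ on} a closed convex set $D$ if
\[
u_n\in D,\quad u_n\rha u,\quad \xi_n\in Tu_n,\quad \limsup\lan\xi_n,u_n-u\ran\le0
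\quad\Longrightarrow\quad u_n\to u.
\]
This holds whenever \eqref{strong} is valid for $u,v\in D$ with some $\mu>0$.

\subsection{The interface problem}\label{ss-int}

Let $\Omega\subset\R^3$ be a bounded Lipschitz domain. Its boundary $\Gamma$ is, up to a null set, the union of two nonempty disjoint open parts $\Gamma_s$ and $\Gamma_t$. The problem of \cite{Gw} couples the equations
\[
-\operatorname{div}\bigl(p(|\nabla u_1|)\nabla u_1\bigr)=f\ \text{ in }\Omega,\qquad
\Delta u_2=0\ \text{ in }\R^3\setminus\overline\Omega,
\]
where $u_2$ decays at infinity. The tractions on the two sides of $\Gamma$ differ by a datum $q$. The jump $v=u_0+u_2-u_1$, with $u_0$ given, vanishes on $\Gamma_t$. On $\Gamma_s$ the interior traction lies in the generalized gradient of a superpotential at $v$.

We start from the boundary/domain formulation \cite[Section 4]{Gw}. Write $\|\cdot\|_r$ for $L^r$ norms, and equip $H^{1/2}(\Gamma)$ with the Hilbert norm given by
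\[
\|v\|_{1/2}^2=\|v\|_2^2+\int_\Gamma\int_\Gamma\frac{|v(s)-v(s')|^2}{|s-s'|^3}\,ds\,ds'.
\]
This space embeds continuously in $L^4(\Gamma)$ and compactly in $L^2(\Gamma)$. Let $\widetilde H^{1/2}(\Gamma_s)$ be the subspace of functions that vanish on $\Gamma_t$. Put
\begin{gather*}
E:=H^1(\Omega)\times\widetilde H^{1/2}(\Gamma_s),\qquad X:=L^2(\Gamma_s),\qquad\gamma(u,v):=v,\\
\lan\cA(u,v),(u',v')\ran:=\int_\Omega p(|\nabla u|)\nabla u\cdot\nabla u'\,dx+\lan\Lambda(u|_\Gamma+v),u'|_\Gamma+v'\ran .
\end{gather*}
Here $E$ carries the Hilbert product norm, and $\Lambda$ is the exterior Poincar\'e--Steklov operator, which is symmetric and positive definite. We assume that $p\in C^1[0,\infty)$ and that $(tp(t))'$ lies between two positive constants. Then $\cA0=0$, and $\cA$ is the derivative of a convex functional $\Phi_0$, is Lipschitz continuous with a constant $L_\cA$, and is strongly monotone on $E$; see \cite[Lemma 4.1]{CG} and \cite[Lemma 2]{Gw} for the last property.

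The interface problem is \eqref{hvi} with $V=E$ and $F=-\lambda$, where the load $\lambda\in E^*$ collects $f,q,u_0$. Obstacles add an indicator function to $F$.

\subsection{Monotone HVIs -- existence and compactness}

In view of Section 4 we require monotonicity only on a subset. The first lemma is the familiar KKM--Minty argument of equilibrium theory, cf.\ \cite{BO}.

\begin{lemma}\label{l-ex}
Let $T$ be monotone on a bounded closed convex set $D$. If $F\in\cF(V)$ and $\dom F\subset D$, then $\cS(F)\ne\emptyset$.
\end{lemma}
\pf For $v\in\dom F$ the set $C(v):=\{u\in D:\varphi(v,u)+F(u)\le F(v)\}$ is closed and convex, hence weakly compact. Given $v_1,\dots,v_m\in\dom F$, let $G_i$ consist of those $u$ in their convex hull for which $\varphi(u,v_i)+F(v_i)\ge F(u)$. The sets $G_i$ are closed. By convexity of $\varphi(u,\cdot)+F$, a convex combination $u$ of the $v_i$ with $i\in I$ belongs to some $G_i$ with $i\in I$. So the KKM lemma gives a common point of the $G_i$. Monotonicity yields $G_i\subset C(v_i)$. By compactness some $u$ lies in all $C(v)$, and then $u\in\dom F$.

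For $v\in\dom F$ and $v_t:=u+t(v-u)$, $0<t<1$, we have $\varphi(v_t,u)\le t(F(v)-F(u))$. Hence
\[
0=\varphi(v_t,v_t)\le t\varphi(v_t,v)+(1-t)\,t\,(F(v)-F(u)).
\]
Divide by $t$ and let $t\downarrow0$ to get \eqref{hvi}. \qed

Next we recall a standard estimate, cf.\ \cite{BH}. Let $T$ be monotone on $D$ and let $v\in\operatorname{int}D$. Choose $r,M>0$ such that the closed ball of radius $2r$ about $v$ lies in $D$ and $T$ is bounded by $M$ on it. Then
\begin{equation}\label{qb}
r\|\xi\|\le\lan\xi,u-v'\ran+M(\|u-v'\|+r)\qquad(u\in D,\ \xi\in Tu,\ \|v'-v\|\le r).
\end{equation}
Indeed, apply monotonicity to $u$ and $v'+y$, and take the supremum over $\|y\|\le r$.

\begin{lemma}\label{l-comp}
Let $T$ be monotone and of class $(S)_+$ on a closed convex set $D$. Let $F_n\Mto F$, where $\dom F$ meets $\operatorname{int}D$. Then every bounded sequence $u_n\in\cS(F_n)\cap D$ has a subsequence that converges in norm to an element of $\cS(F)$.
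\end{lemma}
\pf Let $\xi_n$ be multipliers and pass to a subsequence with $u_n\rha u$. By (M1) the numbers $F_n(u_n)$ are bounded below. Take a recovery sequence $v_n$ for some $v\in\dom F\cap\operatorname{int}D$. By \eqref{mult},
\[
\lan\xi_n,u_n-v_n\ran\le F_n(v_n)-F_n(u_n).
\]
Thus \eqref{qb} shows that $(\xi_n)$ is bounded. The same inequality now bounds $F_n(u_n)$ from above, so $u\in\dom F$. With a recovery sequence $y_n$ for $u$ we obtain
\[
\limsup\lan\xi_n,u_n-u\ran=\limsup\lan\xi_n,u_n-y_n\ran\le F(u)-\liminf F_n(u_n)\le0 .
\]
Hence $u_n\to u$. Finally, for any $w\in\dom F$ with recovery sequence $w_n$,
\[
\varphi(u,w)\ge\limsup\varphi(u_n,w_n)\ge F(u)-F(w).
\]
So $u\in\cS(F)$. \qed

\section{Extended real-valued HVIs -- an exact criterion for stability}

We consider three conditions on $T=\cA+\gamma^*\partial J(\gamma\,\cdot)$:
\begin{enumerate}
\item[{\bf (C1)}] $T$ is strictly monotone.
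\item[{\bf (C2)}] $T$ is of class $(S)_+$ on $V$.
\item[{\bf (C3)}] $\sup\{\lan\eta,e\ran: t\ge0,\ \eta\in T(te)\}=+\infty$ for every $e\in V\setminus\{0\}$.
\end{enumerate}
Condition (C3) asks for no uniformity in $e$. The main work is therefore to bound the solutions. We use weak limits of normalized sequences, as in the recession analysis of noncoercive problems \cite{AGT,BBGT}, and rescale the multipliers as well.

\begin{theorem}\label{exact}
Let $V$ be reflexive, $\cA$ continuous, $\gamma$ linear and continuous, and $J$ locally Lipschitz. The following statements are equivalent.
\begin{enumerate}
\item[(a)] For every $F\in\cF(V)$ the HVI \eqref{hvi} has exactly one solution, and $F_n\Mto F$ implies $\cS(F_n)\to\cS(F)$ in norm.
\item[(b)] Conditions {\rm(C1)}, {\rm(C2)} and {\rm(C3)} hold.
\end{enumerate}
\end{theorem}
\pf There are three steps.

{\bf (1)} {\em Under (b), if $F_n\Mto F$ and $u_n\in\cS(F_n)$, then $(u_n)$ is bounded.}

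Let $\xi_n$ be multipliers. Fix $v\in\dom F$, a recovery sequence $v_n$, and $r,M$ as in \eqref{qb}. If the claim fails, then along a subsequence
\[
t_n:=\|u_n-v_n\|\to\infty,\qquad e_n:=(u_n-v_n)/t_n\rha e .
\]
Put $\alpha_n:=\lan\xi_n,e_n\ran$. For fixed $t>0$ and large $n$, monotonicity, \eqref{mult}, and convexity give, in this order,
\[
-M\le\alpha_n\le\frac{F_n(v_n)-F_n(u_n)}{t_n}\le\frac{F_n(v_n)-F_n(v_n+te_n)}{t}.
\]
By (M1) we may pass to a further subsequence with $\alpha_n\to\alpha\in\R$, and
\begin{equation}\label{rec}
\alpha\le\omega:=\limsup\frac{-F_n(u_n)}{t_n}\le\frac{F(v)-F(v+te)}{t}\qquad\forall t>0 .
\end{equation}
In particular $\omega$ is finite and $v+te\in\dom F$ for all $t>0$.

Suppose that $e=0$. Then $\alpha\le0$ by \eqref{rec}. Put $w_n:=v_n+e_n\rha v$ and pick $\eta_n\in Tw_n$. Since $u_n-w_n=(t_n-1)e_n$, monotonicity gives $\lan\eta_n,e_n\ran\le\alpha_n$ for large $n$. By \eqref{qb} with $u=w_n$ and $v'=v_n$, the sequence $(\eta_n)$ is bounded. Hence $\limsup\lan\eta_n,w_n-v\ran\le0$, and (C2) yields $w_n\to v$. This contradicts $\|e_n\|=1$.

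So $e\ne0$. By \eqref{qb}, $r\|\xi_n\|\le\alpha_nt_n+M(t_n+r)$, and we may assume that $\xi_n/t_n\rha\zeta$ in $V^*$. For every norm convergent sequence $y_n\to y$ it follows that
\begin{equation}\label{blow}
t_n^{-1}\lan\xi_n,u_n-y_n\ran=\alpha_n+\lan\xi_n/t_n,v_n-y_n\ran\to\alpha+\lan\zeta,v-y\ran .
\end{equation}
First let $y_n$ be a recovery sequence for $v+te$. Then \eqref{mult} and \eqref{blow} give $\alpha-t\lan\zeta,e\ran\le\omega$. As $t>0$ is arbitrary, $\lan\zeta,e\ran\ge0$. Next let $t\ge0$ and $\eta\in T(te)$. Divide the inequality $\lan\eta,u_n-te\ran\le\lan\xi_n,u_n-te\ran$ by $t_n$ and use \eqref{blow}. This gives
\[
\lan\eta,e\ran\le\alpha+\lan\zeta,v\ran-t\lan\zeta,e\ran\le\alpha+\lan\zeta,v\ran,
\]
which contradicts (C3).

{\bf (2)} {\em (b) implies (a).}

If $u,v\in\cS(F)$ have multipliers $\xi,\eta$, then \eqref{mult} gives $\lan\xi-\eta,u-v\ran\le0$. So $u=v$ by (C1). For existence, let $D_n$ be the closed ball of radius $n$ about a point of $\dom F$. Then $F+\chi_{D_n}\Mto F$, with constant recovery sequences. Lemma \ref{l-ex} provides $u_n\in\cS(F+\chi_{D_n})$. These points are bounded by step (1), and Lemma \ref{l-comp} with $D=V$ shows that $\cS(F)\neq\emptyset$.

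Now let $F_n\Mto F$ be arbitrary. By step (1) and Lemma \ref{l-comp}, every subsequence of $(\cS(F_n))$ has a subsequence with norm limit $\cS(F)$. Hence the whole sequence converges.

{\bf (3)} {\em (a) implies (b).}

Suppose that $\xi\in Tu$, $\eta\in Tv$ and $\lan\xi-\eta,u-v\ran\le0$. Let $[u,v]$ be the segment from $u$ to $v$, and put $F:=\chi_{[u,v]}-\xi$. Then $u$ and $v$ both satisfy \eqref{mult}, with multipliers $\xi$ and $\eta$. So $u=v$, which proves (C1).

Let $u_n\rha u$ and $\xi_n\in Tu_n$, and suppose that $\delta_n:=\lan\xi_n,u_n-u\ran$ satisfies $\limsup\delta_n\le0$. By monotonicity $\delta_n\to0$. Put
\[
F_n:=\chi_{[u,u_n]}-\lan\xi_n,\cdot-u\ran .
\]
Then $u_n\in\cS(F_n)$, and $|F_n|\le|\delta_n|$ on $[u,u_n]$. Any points $y_n\in[u,u_n]$ converge weakly to $u$. Therefore $F_n\Mto\chi_{\{u\}}$, and (a) gives $u_n\to u$. This proves (C2).

Finally, suppose that the supremum in (C3) is a finite number $m$ for some $e\ne0$. Choose $\lambda\in V^*$ with $\lan\lambda,e\ran>m$ and put $F:=\chi_{\{te:\,t\ge0\}}-\lambda$. For a solution $te$, inequality \eqref{mult} at $(t+1)e$ would give $\eta\in T(te)$ with $\lan\eta,e\ran\ge\lan\lambda,e\ran>m$. Thus $\cS(F)=\emptyset$, contrary to (a). \qed

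We now relate Theorem \ref{exact} to earlier results. Estimate \eqref{strong} implies (C1)--(C3). Hence \cite[Theorem 5]{Gw} stays true without compactness of $\gamma$, without the growth condition on $\partial J$, and without the common minorant of the $F_n$. The weak upper semicontinuity of $J^0$ assumed in \cite{Sof,XS} is not used either. On the other hand, \cite{XS} also perturbs the operator and the superpotential, which we do not.

The criterion covers noncoercive operators too. On $V=\ell^2$ take $J=0$ and
\[
\cA u=(1+\|u\|^2)^{-1/2}\,u+(u_k/k)_{k\ge1}.
\]
The first term is strongly monotone on bounded sets, which gives (C1) and (C2). The second term gives (C3). Yet $\|\cA(ke_k)\|\le2$ for all unit coordinate vectors $e_k$.

\section{The interface problem -- stability under smallness in the mean}

In this section we use the setting of Section \ref{ss-int}. The superpotential is a sum $J+K$. The functional $J$ describes the mean transmission law, and $K$ describes the fluctuation around it.

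\subsection{Heterogeneous transmission laws}

Fix $c_0\ge2$ and $0<\varepsilon\le1$, and put $\ell_k:=2^{-k}\varepsilon$. Let $\Sigma\subset\Gamma$ be measurable. Let $\cP_0,\cP_1,\dots$ be finite measurable partitions of $\Sigma$, up to null sets, such that each refines its predecessor and
\[
\operatorname{diam}P\le c_0\ell_k,\qquad|P|\ge\ell_k^2/c_0\qquad(P\in\cP_k).
\]
Here $|P|$ is the surface measure. For $\Sigma=\Gamma$ and a suitable $c_0$, Christ's dyadic cubes \cite[Theorem 11]{Christ} supply such partitions for every $\varepsilon$. If $\Sigma$ is a flat square whose side is a multiple of $\varepsilon$, we use the grids of squares of side $\ell_k$. For $v\in L^1(\Sigma)$, let $v_k$ be the function that equals the mean of $v$ on each cell of $\cP_k$.

A {\it fluctuation} is a Borel function $\beta:\Sigma\times\R\to\R$ with the following properties. We write $\beta_k(\cdot,t)$ for the cell means of $\beta(\cdot,t)$, and a prime for $\partial/\partial t$.
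\begin{enumerate}
\item[{\bf (B1)}] $h:=\sup|\beta|<\infty$, and each $\beta(s,\cdot)$ is right continuous with left limits.
\item[{\bf (B2)}] $\beta_0=0$.
\item[{\bf (B3)}] Each $\beta_k(s,\cdot)$ has a Lipschitz continuous derivative, and
\[
\sigma:=\Bigl(\sum_{k\ge1}a_k^2\,\ell_k\Bigr)^{1/2}<\infty,\qquad\text{where } a_k:=\|\beta_k''\|_{L^\infty(\Sigma\times\R)} .
\]
\end{enumerate}
Only the cell means have to be differentiable, and the $a_k$ may tend to infinity. We extend $\beta$ by zero outside $\Sigma$ and define the Lipschitz functional
\[
K(y):=\int_{\Gamma_s}\int_0^{y(s)}\beta(s,t)\,dt\,ds,\qquad y\in X .
\]

The next lemma shows that a fluctuation acts on bounded subsets of $H^{1/2}(\Gamma)$ as a Lipschitz operator. The telescoping sum in its proof follows the sewing argument of \cite{Gub}. The idea that regular averages can stand in for a regular nonlinearity comes from the work of Catellier and Gubinelli \cite{CaGu} on differential equations; see \cite{BW} for its use with a monotone evolution equation.

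\begin{lemma}\label{l-fl}
There is a constant $C_1$, depending only on $\Gamma$ and $c_0$, such that every fluctuation satisfies
\begin{equation}\label{lip}
\Bigl|\int_\Sigma\bigl(\beta(s,v)-\beta(s,\tilde v)\bigr)z\,ds\Bigr|\le C_1\bigl(\sigma R+\sqrt{h\sigma}\,\bigr)\|v-\tilde v\|_{1/2}\|z\|_{1/2}
\end{equation}
for all $v,\tilde v,z\in H^{1/2}(\Gamma)$ with $\|v\|_{1/2},\|\tilde v\|_{1/2}\le R$. Moreover,
\begin{equation}\label{sum}
(J+K)^0(v;z)=J^0(v;z)+\int_{\Gamma_s}\beta(s,v)\,z\,ds\qquad(v\in\widetilde H^{1/2}(\Gamma_s),\ z\in X).
\end{equation}
\end{lemma}
\pf The constants $C$ depend only on $\Gamma$ and $c_0$. Lebesgue norms are taken over $\Sigma$.

{\bf (1)} {\em An estimate for the cell means.}

Jensen's inequality on each cell gives
\[
\|v-v_k\|_2^2\le c_0\ell_k^{-2}\iint_{|s-s'|\le c_0\ell_k}|v(s)-v(s')|^2\,ds\,ds' .
\]
The sum of $\ell_k^{-3}$ over those $k$ with $c_0\ell_k\ge|s-s'|$ is at most $C|s-s'|^{-3}$. Also $\|v_k-v_{k-1}\|_2\le\|v-v_{k-1}\|_2$. Hence $v_k\to v$ in $L^2(\Sigma)$, and
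\begin{equation}\label{lp}
\sum_{k\ge1}\ell_k^{-1}\|v_k-v_{k-1}\|_2^2\le C\|v\|_{1/2}^2 .
\end{equation}

{\bf (2)} {\em Proof of \eqref{lip}.}

Assume first that $\beta$ is smooth in $t$, with $\beta'$ and $\beta''$ bounded. Put
\[
M_k:=\int_\Sigma\beta'(s,v_k)\,z_k^2\,ds .
\]
Then $M_k\to\int_\Sigma\beta'(s,v)z^2\,ds$, and $M_0=0$ by (B2). The functions $v_k,v_{k-1},z_k,z_{k-1}$ are constant on the cells of $\cP_k$. So $\beta'$ may be replaced by $\beta_k'$ in both $M_k$ and $M_{k-1}$, and
\begin{align*}
M_k-M_{k-1}={}&\int_\Sigma\bigl(\beta_k'(s,v_k)-\beta_k'(s,v_{k-1})\bigr)z_k^2\,ds\\
&+\int_\Sigma\beta_k'(s,v_{k-1})\,(z_k^2-z_{k-1}^2)\,ds .
\end{align*}
Landau's inequality on $\R$ gives $|\beta_k'|\le2\sqrt{ha_k}$. Taking cell means does not increase Lebesgue norms. Hence
\[
|M_k-M_{k-1}|\le a_k\|v_k-v_{k-1}\|_2\|z\|_4^2+4\sqrt{ha_k}\,\|z_k-z_{k-1}\|_2\|z\|_2 .
\]
Note that $\sum_{k\ge1}a_k\ell_k\le\sigma\varepsilon^{1/2}\le\sigma$. We sum over $k$ and use the Cauchy--Schwarz inequality, \eqref{lp}, and the embedding in $L^4(\Gamma)$. The result is
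\[
\Bigl|\int_\Sigma\beta'(s,v)z^2\,ds\Bigr|\le C_1\bigl(\sigma\|v\|_{1/2}+\sqrt{h\sigma}\,\bigr)\|z\|_{1/2}^2 .
\]
By polarization the symmetric form $\int_\Sigma\beta'(s,v)z\tilde z\,ds$ obeys the same bound, with $\|z\|_{1/2}\|\tilde z\|_{1/2}$ on the right. Integration along the segment from $\tilde v$ to $v$ yields \eqref{lip}.

For general $\beta$, take a probability density $\vartheta\in C_0^\infty(0,1)$ and put
\[
\beta^\delta(s,t):=\int_0^1\beta(s,t+\delta\tau)\,\vartheta(\tau)\,d\tau .
\]
This operation commutes with cell means. So $\beta^\delta$ is a fluctuation of the smooth kind, and its constants $h$ and $a_k$ do not exceed those of $\beta$. By right continuity $\beta^\delta\to\beta$ pointwise as $\delta\downarrow0$. Dominated convergence gives \eqref{lip}.

{\bf (3)} {\em Proof of \eqref{sum}.}

Apply \eqref{lip} with $\tilde v=v-\tau$ for constants $\tau\downarrow0$. We get
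\[
\int_\Sigma\bigl(\beta(s,v(s))-\beta(s,v(s)-)\bigr)z\,ds=0\qquad\forall z\in H^{1/2}(\Gamma).
\]
Hence $\beta(s,\cdot)$ is continuous at $v(s)$ for almost every $s$. Now let $y_n\to v$ in $X$, $t_n\downarrow0$ and $z\in X$. Dominated convergence along almost everywhere convergent subsequences shows that
\[
\frac{K(y_n+t_nz)-K(y_n)}{t_n}=\int_{\Gamma_s}\int_0^1\beta(s,y_n+\tau t_nz)\,z\,d\tau\,ds\to\int_{\Gamma_s}\beta(s,v)\,z\,ds .
\]
The definition of Clarke's derivative now gives \eqref{sum}. \qed

\subsection{Existence, uniqueness, and stability}

For the rest of this section, $T$, $\varphi$ and $\cS$ refer to the HVI on $E$ with superpotential $J+K$. The symbols $T_0$ and $\cS_0$ refer to the {\it mean problem}, whose superpotential is $J$.

\begin{theorem}\label{mean}
There is a constant $c_*>0$, depending only on $\Gamma$ and $c_0$, with the following property. Let $T_0$ satisfy \eqref{strong} with some $\mu>0$, as it does when $J$ satisfies \eqref{osl} and \eqref{small}. Let $\beta$ be a fluctuation and put $b:=h|\Gamma|^{1/2}/\mu$. Suppose that $F\in\cF(E)$ satisfies
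\begin{equation}\label{cond}
\sigma\,\bigl(\|\cS_0(F)\|_E+b\bigr)<c_*\,\mu .
\end{equation}
Then the HVI with superpotential $J+K$ has exactly one solution $\cS(F)$ in $E$. If $F_n\Mto F$, then $F_n$ satisfies \eqref{cond} for all large $n$, and $\cS(F_n)\to\cS(F)$ in norm.
\end{theorem}
\pf By Theorem \ref{exact}, $\cS_0$ is single-valued and continuous under Mosco convergence. Choose $c_*$ such that $C_1(c_*+c_*^{1/2}|\Gamma|^{-1/4})\le1/2$.

{\bf (1)} {\em All solutions lie near the solution of the mean problem.}

By \eqref{sum} we have $T=T_0+B$, where
\[
\lan B(u,v),(u',v')\ran:=\int_\Sigma\beta(s,v)\,v'\,ds,\qquad\|B(u,v)\|_{E^*}\le\mu b .
\]
Let $G\in\cF(E)$, $x\in\cS(G)$ and $\bar x:=\cS_0(G)$. Adding the two inequalities \eqref{mult} gives $\mu\|x-\bar x\|^2\le\lan Bx,\bar x-x\ran$. Therefore
\begin{equation}\label{near}
\|x-\cS_0(G)\|\le b\qquad\forall x\in\cS(G).
\end{equation}

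{\bf (2)} {\em Unique solvability.}

By \eqref{cond} there is $R>\|\cS_0(F)\|+b$ with $\sigma R<c_*\mu$. Since $b<R$, we also have $h\sigma\le c_*\mu^2|\Gamma|^{-1/2}$. Let $D$ be the closed ball of radius $R$ about $0$. By \eqref{lip} and the choice of $c_*$, the operator $B$ is Lipschitz continuous on $D$ with constant $\mu/2$. So $T$ satisfies \eqref{strong} on $D$ with constant $\mu/2$. By \eqref{near}, $\cS(F)\subset D$. Hence there is at most one solution.

Put $G:=F+\chi_D$. This function is proper and $\cS_0(G)=\cS_0(F)$. Lemma \ref{l-ex} gives some $x\in\cS(G)$, and $x\in\operatorname{int}D$ by \eqref{near}. Thus $x$ is a local, hence global, minimizer of the convex function $\varphi(x,\cdot)+F$. This means that $x\in\cS(F)$.

{\bf (3)} {\em Convergence.}

Since $\cS_0(F_n)\to\cS_0(F)$, we have $\|\cS_0(F_n)\|+b<R$ for large $n$. Then \eqref{cond} holds for $F_n$, and $\cS(F_n)$ is a single point of $D$. The point $\cS_0(F)$ lies in $\dom F\cap\operatorname{int}D$. So Lemma \ref{l-comp} applies to every subsequence, and uniqueness identifies the limit. \qed

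For $\beta=0$ condition \eqref{cond} holds for all $F$, and we recover \cite[Theorem 5]{Gw} for the interface problem. Two examples show what is gained. In both, $\Sigma\subset\Gamma_s$ is a flat square carrying a law $g(s,t)$ with values in $[-h_0,0]$, where $0<2h_0\|\gamma\|^2<c_\cA$. We let $J$ be the integral functional of the mean law $g_0$, and put $\beta:=g-g_0$.

\medskip\noindent
{\it A mixture of steep laws.} Let $\theta$ be smooth, with $0\le\theta'\le2$, $\theta=0$ on $(-\infty,0]$, and $\theta=1$ on $[1,\infty)$. Split each cell of $\cP_0$ into $m$ parts of equal area, and put $g(s,t)=-h_0\theta(mt-i)$ on the $i$th part. The one-sided Lipschitz constant of $g$ is at least $mh_0$. So $g$ violates \eqref{small} by an arbitrarily large factor. But the intervals of decrease do not overlap, so $g_0'\ge-2h_0$. Moreover $\sigma\le2h_0m^2\|\theta''\|_\infty\,\varepsilon^{1/2}$.

\medskip\noindent
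{\it A law with a downward jump.} Let $\nu_j(\tau)$ be the $j$th binary digit of the fractional part of $\tau$. In the coordinates of the square put
\[
W(\tau):=\sum_{i\ge1}2^{-i}\nu_{5i}(\tau),\qquad w(s):=W(s_1/\varepsilon)+W(s_2/\varepsilon).
\]
Let $g(s,t)=0$ for $t<w(s)$ and $g(s,t)=-h_0$ for $t\ge w(s)$. This law satisfies \eqref{osl} for no constant. On a cell of $\cP_k$ the two summands of $w$ are independent, and each is uniformly distributed on an interval of length $2^{-\lfloor k/5\rfloor}$. Hence $-g_k'/h_0$ is a triangular density, $g_0'\ge-h_0$, and $a_k\le2h_04^{k/5}$. It follows that $\sigma\le Ch_0\varepsilon^{1/2}$.

\medskip
In both examples the mean problem does not depend on $\varepsilon$. So Theorem \ref{mean} applies to any given $F$ once $\varepsilon$ is small, and $\|\cS_0(F)\|$ may even be of order $\varepsilon^{-1/2}$.

That scattered breaking thresholds produce a gentler mean law is classical in the theory of fibre bundles \cite{Dan}. For smooth semilinear equations, local uniqueness near a homogenized solution can be derived from implicit function theorems, see e.g.\ \cite{NR}. Theorem \ref{mean} gives uniqueness in the whole space, and it restricts the convex term only through \eqref{cond}.

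\subsection{Sharpness of the condition}

We show that neither the order $1/\sigma$ in \eqref{cond} nor the square summability in (B3) can be relaxed.

\begin{theorem}\label{sharp}
Let $J=0$, and let $\Sigma=[0,l]^2$ lie in a flat open part of $\Gamma_s$. There are constants $\varepsilon_0\in(0,1]$ and $C_2$, depending only on $\cA$ and the geometry, with the following property. Let $\varepsilon\le\varepsilon_0$ with $l/\varepsilon$ an integer, let $0\le\alpha_1\le\alpha_2\le\dots$, and let $N$ be such that
\[
\sigma_N:=\Bigl(\sum_{k=1}^N\alpha_k^2\,\ell_k\Bigr)^{1/2}>0 .
\]
Then there are a fluctuation $\beta$ for the square grids and a load $\lambda\in E^*$ such that
\[
a_k\le\alpha_k\ \ (k\ge1),\qquad\sigma\le\sqrt2\,\sigma_N,\qquad h+\|\lambda\|_{E^*}\le C_2/\sigma_N,
\]
and the HVI with $F=-\lambda$ has at least two solutions.
\end{theorem}
\pf Fix a smooth cutoff function $\kappa$ that equals $1$ on $\Sigma$ and has compact support in the flat part. Fix a smooth $z$ supported in $\Sigma$ with $\|z\|_2=1$, and put $M:=4L_\cA\|z\|_{1/2}^2$. The constants $C$ below are independent of $\varepsilon$, $N$ and $(\alpha_k)$. Sums run from $1$ to $N$ unless indicated otherwise.

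{\bf (1)} {\em An oscillating state.}

Put $d_k:=\alpha_k-\alpha_{k-1}$, with $\alpha_0:=0$, and $\varrho^2:=\sum_kd_k^2\ell_k$. We have
\[
\alpha_k\ell_k^{1/2}=\sum_{i\le k}2^{-(k-i)/2}d_i\ell_i^{1/2},
\]
so Young's convolution inequality gives $\sigma_N\le4\varrho$. Define
\[
f_k(s):=\sin(\pi s_1/\ell_k),\qquad r_k:=\operatorname{sign}f_k,\qquad v:=M\varrho^{-2}\,\kappa\sum_kd_k\ell_kf_k .
\]
The $f_k$ are orthogonal in the space of $l$-periodic $H^{1/2}$ functions, with squared norms at most $C/\ell_k$. Multiplication by $\kappa$ maps that space boundedly into $\widetilde H^{1/2}(\Gamma_s)$. Thus $\|v\|_{1/2}\le C/\varrho$.

Estimating the oscillation of each $f_i$ on a cell of $\cP_{k-1}$, we find on $\Sigma$ that
\[
|v-v_{k-1}|\le\delta_k:=2\pi M\varrho^{-2}\sum_id_i\min(\ell_i,\ell_k).
\]
Since $\min(\ell_i,\ell_k)=2^{-|i-k|/2}(\ell_i\ell_k)^{1/2}$, the Cauchy--Schwarz and Young inequalities give
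\begin{equation}\label{del}
\delta_k\le C/\varrho,\qquad\sum_kd_k\delta_k\le CM .
\end{equation}

{\bf (2)} {\em The law.}

Choose a bounded smooth $\psi:\R\to\R$ with $|\psi''|\le1$ and $\psi'(\tau)=-\tau$ for $|\tau|\le1$. For $s\in\Sigma$ put
\[
\beta(s,t):=\sum_kd_k\delta_k^2\,r_k(s)\,\psi\Bigl(\frac{t-v_{k-1}(s)}{\delta_k}\Bigr).
\]
As a function of $s$, the $k$th term is constant on the cells of $\cP_k$ and has mean zero on those of $\cP_{k-1}$. Hence $\beta_0=0$, and $\beta_k$ is the sum of the first $\min(k,N)$ terms. It follows that $a_k\le\alpha_{\min(k,N)}$ and $\sigma^2\le\sigma_N^2+\alpha_N^2\ell_N\le2\sigma_N^2$. By \eqref{del}, $h\le C/\varrho$.

{\bf (3)} {\em Loss of monotonicity.}

By the choice of $\psi$ and $\delta_k$,
\[
\beta'(s,v(s))=-\sum_kd_kr_k\,(v-v_{k-1}),
\]
and this function is bounded by $CM$. On each cell of $\cP_0$ the mean of $r_kv_{k-1}$ is zero. The mean of $r_kf_i$ is $2/\pi$ for $i=k$ and zero otherwise, because the Fourier series of $r_k$ contains only odd multiples of the frequency of $f_k$. So $\beta'(s,v(s))$ has mean $-2M/\pi$ on each cell of $\cP_0$. The function $z^2$ differs from its means on these cells by at most $C\varepsilon$. For a suitable $\varepsilon_0$ we obtain
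\[
\int_\Sigma\beta'(s,v)z^2\,ds\le-2M/\pi+CM\varepsilon\le-M/2 .
\]
Here $T=\cA+B$ is single-valued. For $x:=(0,v)$ and $\tilde x:=(0,v+\tau z)$ we get, as $\tau\downarrow0$,
\begin{equation}\label{neg}
\lan T\tilde x-Tx,\tilde x-x\ran\le\tau^2\bigl(M/4-M/2+o(1)\bigr).
\end{equation}
Fix $\tau>0$ so small that this is negative and $\tau\|z\|_{1/2}\le1/\varrho$.

{\bf (4)} {\em Two solutions.}

The operator $T$ is the G\^ateaux derivative of $\Phi:=\Phi_0+K\circ\gamma$. For each $\lambda\in E^*$ the functional $\Phi-\lambda$ is coercive and weakly sequentially lower semicontinuous, since $\Phi_0$ is strongly convex, $K$ is Lipschitz and $\gamma$ is compact. So it has a minimizer, and every minimizer belongs to $\cS(-\lambda)$.

If $x$ minimized $\Phi-Tx$ and $\tilde x$ minimized $\Phi-T\tilde x$, then adding the two inequalities would make the left side of \eqref{neg} nonnegative. Hence for $\lambda=Tx$ or for $\lambda=T\tilde x$ there is a solution that is not a minimizer, and so there are two solutions. In either case
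\[
\|\lambda\|_{E^*}\le CL_\cA/\varrho+h|\Gamma|^{1/2}\le C/\sigma_N .
\]
This completes the proof. \qed

Since $\|\cS_0(-\lambda)\|\le\|\lambda\|/c_\cA$, the left side of \eqref{cond} is bounded in these examples by a fixed constant. Thus Theorem \ref{mean} becomes false when $c_*$ is replaced by a large constant, whatever nondecreasing bounds, not all zero, are prescribed for the $a_k$. Constant $\alpha_k$ show that the order $\varepsilon^{-1/2}$ cannot be improved in general. If $\sum_{k\ge1}\alpha_k^2\ell_k=\infty$, then the bounds $a_k\le\alpha_k$ allow nonuniqueness with arbitrarily small amplitudes and loads.

\section{Consequences for optimal control}

Let $U_{\rm ad}$ be a nonempty closed convex subset of a reflexive Banach space. To each control $c\in U_{\rm ad}$ let a function $F_c\in\cF(V)$ be assigned. We assume that whenever $c_n\rha c$ in $U_{\rm ad}$, a subsequence of $(F_{c_n})$ converges to $F_c$ in the Mosco sense. This property is verified in \cite[Section 6]{Gw} for distributed, boundary and simultaneous $L^2$ controls of the interface problem, and for control by a pair of $H^2$ obstacles. Given $x_d\in V$ and $\rho>0$, consider the problem $(\mathcal{OCP})$:
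\[
\begin{array}{ll}
\text{minimize}&I(c,x):=\frac12\|x-x_d\|^2+\frac\rho2\|c\|^2\\[0.5ex]
\text{subject to}&c\in U_{\rm ad},\quad x\in\cS(F_c).
\end{array}
\]

\begin{theorem}\label{ocp}
(a) Under {\rm(C1)--(C3)} the problem $(\mathcal{OCP})$ has a solution.

(b) Let $T_0$, $\mu$, $\beta$ and $b$ be as in Theorem \ref{mean}. Let $\bar I$ be the optimal value for the mean problem, and suppose that
\[
\sigma R_1<c_*\mu,\qquad\text{where }R_1:=\|x_d\|+(2\bar I)^{1/2}+3b .
\]
Then $(\mathcal{OCP})$ with superpotential $J+K$ has a solution, and the HVI is uniquely solvable at every optimal control.
\end{theorem}
\pf (a) In a minimizing sequence $(c_n,x_n)$ the controls are bounded. Along a subsequence, $c_n\rha c\in U_{\rm ad}$ and $F_{c_n}\Mto F_c$. Theorem \ref{exact} gives $x_n\to\cS(F_c)$. Hence $I(c,\cS(F_c))\le\liminf I(c_n,x_n)$.

(b) By (a) the mean problem has an optimal control $\bar c$. Since $\|\cS_0(F_{\bar c})\|\le\|x_d\|+(2\bar I)^{1/2}$, Theorem \ref{mean} applies to $F_{\bar c}$. By \eqref{near} the pair $(\bar c,\cS(F_{\bar c}))$ satisfies
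\begin{equation}\label{level}
(2I(c,x))^{1/2}\le(2\bar I)^{1/2}+b .
\end{equation}
For every admissible pair with \eqref{level}, estimate \eqref{near} gives $\|\cS_0(F_c)\|+b\le R_1$. So \eqref{cond} holds for its control, and the state is unique. Choose a minimizing sequence with \eqref{level}, and pass to a subsequence as in (a). Since $\cS_0(F_{c_n})\to\cS_0(F_c)$, the limit $F_c$ satisfies \eqref{cond} too. Theorem \ref{mean} gives $x_n\to\cS(F_c)$, and we conclude as before. \qed

\section{Conclusions and open questions}

Unique solvability and Mosco stability for all convex terms hold exactly under (C1)--(C3). For the three-dimensional interface problem with a fluctuation satisfying (B1)--(B3), they hold in the range \eqref{cond} under a smallness condition on the mean law alone. On interfaces with a flat part, that range is optimal up to a constant factor.

Several questions remain. We have not determined the best constant $c_*$. The loads in Theorem \ref{sharp} are general elements of $E^*$, and smoother data may allow a wider range. The proof of Lemma \ref{l-fl} uses the embedding $H^{1/2}(\Gamma)\subset L^4(\Gamma)$, which fails in space dimensions above three. Finally, vector-valued laws, as they occur in elasticity, are not covered by Section 4.

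\end{document}
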